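# The Exact Price of Bandwidth Selection for the Average Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-out-of-$n$ bootstrap is known to recover the optimal bandwidth of a density-weighted average when the bias is asymptotically proportional to $h^\alpha$, where $\alpha$ is the order of the kernel. This paper determines what can be done without that condition, for the average of a bounded density on $\mathbb R^d$ and a kernel whose Fourier transform is below one away from the origin. For every bandwidth selector there is a fixed density at which, along a subsequence and with probability tending to one, the second-order mean squared error is at least $(c+o(1))(\log\log n)^{2\alpha/(2\alpha+d)}$ times its minimum. The constant $c$ is explicit, and the same bound holds for the second-order squared error of an arbitrary estimator. If the Fourier transform of the kernel is nonnegative, an $m$-out-of-$n$ selector with $m\sim n/\sqrt{2\log\log n}$ attains the bound in probability, constant included. This selector needs no pilot bandwidth and remains consistent in the classical case. Bounds of the same form hold when the bias may exceed $h^\alpha$ only by an arbitrarily slowly growing factor.

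JEL Classification: C14

KEYWORDS: Bandwidth selection, average density, $m$-out-of-$n$ bootstrap, lower bounds, adaptation

## 1 Introduction

This paper studies how closely a data-driven bandwidth can imitate the best bandwidth of a semiparametric kernel estimator. Powell and Stoker (1996) derived the bandwidth that minimizes the mean squared error (MSE) of a density-weighted average and gave a plug-in estimate of it. Goh (2007), using a device that goes back to Hall (1990), minimizes a bootstrap MSE in resamples of size $m\propto\sqrt n$ and rescales the minimizer. Both arguments start from a bias of the form $(B+o(1))h^\alpha$.

In density estimation no such condition is needed, because cross-validation is asymptotically optimal at every bounded density (Stone, 1984). It is shown here that Stone's theorem has no counterpart for the simplest density-weighted average, $\int f^2$. Consistent selection becomes impossible once the bias is allowed to exceed $h^\alpha$ by any unbounded factor. The resulting loss is found up to a constant for a broad class of kernels, and exactly for kernels with a nonnegative Fourier transform. It is attained by choosing a bandwidth at a smaller sample size and rescaling it, as Goh does, but with a different criterion and a much larger resample.

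The closest earlier work concerns adaptive estimation of quadratic functionals. Efromovich and Low (1996) showed that adaptation in mean square amounts to replacing $n$ by $n/\sqrt{\log n}$ in the nonparametric rates. Laurent (2005), Giné and Nickl (2008) and Cleanthous et al. (2024) attain these rates for densities, and Klemelä (2006) obtains sharp constants in a white noise model. The comparison made in those papers is with the minimax risk of a smoothness class. Here, as in the bandwidth literature, the density is fixed, convergence is in probability, and the benchmark is the best bandwidth for that density. The effective sample size is then $n/\sqrt{2\log\log n}$. In particular, the rate in probability in Giné and Nickl (2008, Theorem 2(a)) can be improved.

Several ideas are borrowed. Cai and Low (2005) observed that adaptation can be cheaper in probability than in mean square. Iterated logarithms appear in adaptive testing (Spokoiny, 1996) and in tail index estimation (Carpentier and Kim, 2015). The threshold $\sqrt{2\log\log n}$ for signal detection is in Ingster and Suslina (2003, Chapter 7); cf. also Ji and Nussbaum (2012). The spectral weights used below come from Donoho and Nussbaum (1990) and Ermakov (1990), and penalized maximization from Laurent and Massart (2000). Impossibility at a single fixed density is in the spirit of Ritov and Bickel (1990).

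Section 2 describes the problem and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

**A word on notation**

Write $\phi_h=h^{-d}\phi(\cdot/h)$ and $\tilde\phi(\omega)=\int e^{-i\omega\cdot x}\phi(x)dx$. The measure $\nu_\phi(d\omega)=(2\pi)^{-d}|\tilde\phi(\omega)|^2d\omega$ has total mass $\|\phi\|_2^2$. A star on a function of the bandwidth denotes its infimum over $(0,\infty)$. Positive constants $c$ and $C$ may change from line to line, but do not depend on sample sizes or bandwidths. Dependence on the density is shown by a subscript when needed.

## 2 The average density

Let $X_1,\dots,X_n$ be iid with a bounded density $f$ on $\mathbb R^d$. The estimand is $\theta=\int f^2$, and the estimator is

$$\hat\theta_n(h)=\binom n2^{-1}\sum_{i<j}K_h(X_i-X_j).$$

**Assumption 1.** *$K$ is bounded, integrable and symmetric, $\int K=1$, and $\tilde K(\omega)<1$ for $\omega\ne0$. As $\omega\to0$, $1-\tilde K(\omega)\sim p(\omega)$, where $p$ is a homogeneous polynomial of even degree $\alpha$ that is positive away from the origin.*

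Put $k_0=\sup(1-\tilde K)$. Then $k_0\ge1$, with equality if and only if $\tilde K\ge0$. Every bounded symmetric probability density with finite variance satisfies Assumption 1 with $\alpha=2$. The kernels given by $1-\tilde K(\omega)=(1-e^{-|\omega|^2/2})^{\alpha/2}$, which include the normal kernel, satisfy it with $k_0=1$.

The bias of $\hat\theta_n(h)$ is $-b(h)$, where

$$b(h)=b_f(h)=\int\{1-\tilde K(h\omega)\}\,\nu_f(d\omega).$$

The same formula defines $b_\phi$ for any $\phi\in L^2$, and $\sqrt{b_\phi(h)}$ is a norm in $\phi$. As $h\to0$, $b(h)/h^\alpha\to B=\int p\,d\nu_f\in(0,\infty]$. The bias expansion used by Goh (2007, eq. (11)), with $\alpha$ the order of the kernel, therefore holds exactly when $f$ lies in the Sobolev space $H^{\alpha/2}$. Departures from it will be measured by an envelope $\ell$.

**Assumption 2.** *The function $\ell:[1,\infty)\to[1,\infty)$ is nondecreasing and unbounded, $\ell(1)=1$, $\ell(x)/x^\alpha$ is nonincreasing, and $\log\log\ell(x^2)\sim\log\log\ell(x)$.*

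Let $\mathcal F_\ell$ be the set of bounded densities with $b(h)=O(h^\alpha\ell(1/h))$ as $h\to0$, and put

$$\lambda_n=\log\log\ell(n).$$

### 2.1 Examples

**Example 1** (No smoothness). If $\ell(x)=x^\alpha$, then $\mathcal F_\ell$ consists of all bounded densities, and $\lambda_n\sim\log\log n$.

**Example 2** (Fractional smoothness). If $\ell(x)=x^{\alpha-2s}$ with $0<s<\alpha/2$, then $\mathcal F_\ell$ consists of the bounded densities in the Besov space $B^s_{2,\infty}$. Again $\lambda_n\sim\log\log n$.

**Example 3** (Nearly classical bias). If $\ell(x)=1+\log x$, then $\lambda_n\sim\log\log\log n$. Envelopes can grow as slowly as desired. Given a nondecreasing unbounded $\ell_0$ with $\ell_0(1)=1$, the function $\inf_{1\le y\le x}\{\ell_0(y)+\log\log(ex)-\log\log(ey)\}$ satisfies Assumption 2 and lies below $\ell_0(x)$.

## 3 Main Results

### 3.1 Setup

The efficient linear approximation to an estimator of $\theta$ is

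$$\bar\theta_n=\theta+\frac2n\sum_{i=1}^n\{f(X_i)-\theta\}.$$

Its variance does not involve the bandwidth, so the criterion is the second-order MSE

$$\Delta_n(h)=MSE[\hat\theta_n(h)]-\frac4nVar[f(X_1)].$$

For a data-driven $\hat h$, $\Delta_n(\hat h)$ is this function evaluated at $\hat h$. Define

$$\sigma_n^2(h)=\frac{2\theta\|K\|_2^2}{n^2h^d},\qquad R_n(h)=b(h)^2+\sigma_n^2(h),\qquad r=\frac2{2\alpha+d},\qquad\rho=\frac{2\alpha}{2\alpha+d}.$$

**Lemma 1.** *Under Assumption 1, $\sup_{h>0}|\Delta_n(h)/R_n(h)-1|\to0$ for every bounded density.*

*Proof.* See Appendix A.1. □

Both bounds involve the auxiliary kernel $\Psi$ with $\tilde\Psi=(1-p)_+$. Put $\kappa=\|\Psi\|_2/\|K\|_2$ and

$$\Pi(T)=\min_{x>0}\{x^{2\alpha}+T^2x^{-d}\}=\frac{T^{2\rho}}{\rho^\rho(1-\rho)^{1-\rho}},\qquad \Pi_n=\Pi\big(\kappa\sqrt{2\lambda_n}\big).\tag{1}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\hat h_n>0$ and $S_n$ be any measurable functions of $X_1,\dots,X_n$. There is a continuous density $f\in\mathcal F_\ell$ such that, for every $\epsilon>0$,*

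$$\limsup_{n\to\infty}P_f\Big[\min\big\{\Delta_n(\hat h_n),\,(S_n-\bar\theta_n)^2\big\}>(1-\epsilon)\,\Pi_n\,\Delta_n^*\Big]=1.$$

*Such densities exist in every uniform neighbourhood of the standard normal density.*

*Proof.* See Section 4. □

**Remark 1.** Since $\Pi_n\to\infty$, no selector has $\Delta_n(\hat h_n)/\Delta_n^*=O_p(1)$ throughout $\mathcal F_\ell$, however slowly $\ell$ grows. Since $S_n$ is arbitrary, bias correction does not remove the loss. If $2\alpha>d$ and $\ell(x)=1+\log x$, then $\Delta_n^*=o(1/n)$ throughout $\mathcal F_\ell$, so the loss already occurs in the $\sqrt n$-consistent regime.

**Remark 2.** Suppose that the response in a density-weighted average derivative equals the first regressor. The first coordinate of the usual estimator with a normal kernel $K$ is then $\hat\theta_n(h)$ with kernel $u_1^2K(u)$. Theorem 1 therefore gives a lower bound for that problem as well.

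### 3.2 An $m$-out-of-$n$ selector that attains the bound

Let $\hat\theta_n^\Psi(g)$ be the estimator with kernel $\Psi$ and bandwidth $g$. Its bias is $-D(g)$, where

$$D(g)=\int\min\{1,p(g\omega)\}\,\nu_f(d\omega).$$

Assumption 1 gives $c\min(1,p)\le1-\tilde K\le\min(k_0,Cp)$. Hence $b\asymp D$, $D(g)\ge c\min(1,g^\alpha)$, and $D(g)\to0$ as $g\to0$.

The criterion to be minimized at the resample size $m$ is

$$J_m(g)=D(g)+\kappa\sigma_m(g),$$

the sum of the absolute bias and the second-order standard deviation. Because the bias enters linearly, the unknown $\theta$ in it only shifts the criterion by a constant, and no pilot estimate is required. Define

$$\hat s_m^2(g)=\binom m2^{-1}\binom n2^{-1}\sum_{i<j}\Psi_g(X_i-X_j)^2.$$

For resamples of size $m$ drawn without replacement, $\hat\theta_n^\Psi(g)$ is the bootstrap mean of the estimator, and $\hat s_m^2(g)$ is the leading second-order term of its bootstrap variance.

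For large $n$, put $\eta=1/\log\lambda_n$ and

$$\bar m_n=\Big\lfloor\frac n{(1+5\eta)\sqrt{2\lambda_n}}\Big\rfloor.$$

Let $\mathcal G$ consist of the points $g=m^{-r}e^{j\eta}$, $j\in\mathbb Z$, that satisfy

$$\max\{m^{-2/d},\,m^{-r}\ell(n)^{-3}\}\le g\le m^{-r}/\eta.$$

The selector is

$$\hat g=\arg\max_{g\in\mathcal G}\{\hat\theta_n^\Psi(g)-\hat s_m(g)\},\qquad \hat h=\zeta\hat g,\qquad\zeta=\Big(\frac{\sqrt{2\alpha/d}}{\kappa}\cdot\frac mn\Big)^r,\tag{2}$$

with ties resolved in favour of the largest $g$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $n^\delta\le m\le\bar m_n$ for some $\delta>0$. The following hold for every $f\in\mathcal F_\ell$.*

*(i) $J_m(\hat g)/J_m^*\xrightarrow{p}1$.*

*(ii) $\max\{\Delta_n(\hat h),(\hat\theta_n(\hat h)-\bar\theta_n)^2\}\le(k_0^2+o_p(1))(J_m^*)^2\le(k_0^2+o_p(1))\,\Pi(\kappa n/m)\,\Delta_n^*$.*

*(iii) If $f\in H^{\alpha/2}$, then $\Delta_n(\hat h)/\Delta_n^*\xrightarrow{p}1$ and $\hat h/h_{n,opt}\xrightarrow{p}1$, where*

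$$h_{n,opt}=\{d\theta\|K\|_2^2/(\alpha B^2)\}^{r/2}n^{-r}$$

*is the bandwidth of Powell and Stoker (1996).*

*Proof.* See Section 5. □

For $m=\bar m_n$ we have $\Pi(\kappa n/m)\sim\Pi_n$. The two theorems thus agree up to the factor $k_0^2$, and agree exactly when $\tilde K\ge0$. For the normal kernel with $d=1$, the case simulated by Goh (2007), $\kappa^2=16\sqrt2/(15\sqrt\pi)$. The price over all bounded densities is then approximately $2.52(\log\log n)^{4/5}$.

**Remark 3.** With $\ell(x)=x^\alpha$ and $m=\bar m_n$, the selector uses no information about $f$. Suppose $f$ is bounded and lies in $H^s$ with $0<s<\min(d/4,\alpha/2)$. Then $D(g)=O(g^{2s})$, and part (ii) gives

$$\hat\theta_n(\hat h)-\theta=O_p\big((\sqrt{\log\log n}/n)^{4s/(4s+d)}\big).$$

Giné and Nickl (2008) have $\sqrt{\log n}$ in this expression, for $d=1$. There is no conflict with Efromovich and Low (1996), whose lower bound concerns expected squared error.

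### 3.3 Selection of the resample size

The cost of extrapolating from $m$ to $n$ is governed by a deterministic inequality.

**Lemma 2.** *Suppose Assumption 1 holds, $f$ is bounded, and $T=\kappa n/m\to\infty$. Then $(J_m^*)^2\le(1+o(1))\Pi(T)R_n^*$. Moreover, for large $n$ and all $g>0$,*

$$b(\zeta g)\le k_0D(g),\qquad\sigma_n(\zeta g)\le CT^{-\rho}\sigma_m(g),\qquad R_n(\zeta g)\le k_0^2J_m(g)^2.$$

*Proof.* Let $x$ attain the minimum in (1), so that $x\to\infty$. We have $1-\tilde K\sim p$ at the origin, and $1-\tilde K$ is bounded away from zero outside any neighbourhood of it. Hence $\min\{1,x^\alpha p\}\le(1+o(1))x^\alpha(1-\tilde K)$ uniformly. By the Cauchy–Schwarz inequality, uniformly in $h$,

$$J_m(xh)\le(1+o(1))\{x^\alpha b(h)+Tx^{-d/2}\sigma_n(h)\}\le(1+o(1))\sqrt{\Pi(T)R_n(h)}.$$

Since $\zeta\to0$, eventually $1-\tilde K(\zeta\omega)\le\min\{k_0,C\zeta^\alpha p(\omega)\}\le k_0\min\{1,p(\omega)\}$. This gives the bound on $b$. The bound on $\sigma_n$ follows from $rd/2=1-\rho$, and the two together give the bound on $R_n$. □

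The bound $\Pi(\kappa n/m)$ improves as $m$ grows. The next result locates the point beyond which the best bandwidth at size $m$ cannot be learned.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $m\ge n^\delta$ for some $\delta>0$, and $m=o(n)$. A data-driven $\hat g$ with $J_m(\hat g)/J_m^*\xrightarrow{p}1$ for every $f\in\mathcal F_\ell$ exists if $\limsup m\sqrt{2\lambda_n}/n<1$. None exists if $\liminf m\sqrt{2\lambda_n}/n>1$.*

*Proof.* The first claim is Theorem 2(i). For the second, $J_m$ and $\mathcal F_\ell$ depend on $K$ only through $p$, so we may take $\tilde K=e^{-p}$, for which $k_0=1$. Given such a $\hat g$, Lemmas 1 and 2 would yield $\Delta_n(\zeta\hat g)\le(1-c)\Pi_n\Delta_n^*$ with probability tending to one at every $f\in\mathcal F_\ell$. This contradicts Theorem 1. □

Over all bounded densities the critical resample size is thus $n/\sqrt{2\log\log n}$, whatever the dimension and the order of the kernel.

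## 4 Proof of Theorem 1

The continuous functions $\phi$ for which

$$\|\phi\|_\ell=\|\phi\|_1+\|\phi\|_\infty+\sup_{h\le1}\Big\{\frac{b_\phi(h)}{h^\alpha\ell(1/h)}\Big\}^{1/2}$$

is finite form a Banach space. Let $\mathcal M$ be the closure in this space of the set of Schwartz densities. Then $\mathcal M$ is complete and $\mathcal M\subset\mathcal F_\ell$. Define the event

$$V_n(f,\epsilon)=\Big\{\min\{R_{n,f}(\hat h_n),(S_n-\bar\theta_{n,f})^2\}>(1-3\epsilon)\Pi_nR^*_{n,f}\Big\}.$$

**Proposition 1.** *For every Schwartz density $f_0$ and $\epsilon\in(0,1/3)$ there are Schwartz densities $f_n$ with $\|f_n-f_0\|_\ell\to0$ and $P_{f_n}[V_n(f_n,\epsilon)]\to1$.*

The theorem follows from this by a category argument. For large $k$, let $O_k$ be the set of $f\in\mathcal M$ such that $P_f[V_n(f,1/k)]>1-1/k$ for some $n\ge k$. By the proposition, $O_k$ is dense.

To see that $O_k$ is open, fix $n$ and let $f_i\to f$ in $\mathcal M$. The laws of the sample converge in total variation, and $R_{n,f_i}$ and $\bar\theta_{n,f_i}$ converge pointwise. In particular $\limsup R^*_{n,f_i}\le R^*_{n,f}$. Every sample in $V_n(f,1/k)$ therefore lies in $V_n(f_i,1/k)$ for large $i$, and Fatou's lemma applies.

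By Baire's theorem $\bigcap_kO_k$ is dense in $\mathcal M$. At each of its elements, Lemma 1 allows $R_n$ to be replaced by $\Delta_n$, which gives Theorem 1.

It remains to prove the proposition. The idea is to perturb $f_0$ at one of about $\log\ell(n)$ widely separated scales, so weakly that the data do not reveal which. Write $\theta_0=\int f_0^2$.

### 4.1 Choice of a scale

Put $T=\kappa\sqrt{2\lambda_n}$, $A=\lambda_n^2$ and $N=\lfloor r\log\ell(n^r)/(6\log A)\rfloor$. Assumption 2 gives $\log N\sim\lambda_n$. For $1\le j\le N$, define

$$g_j=n^{-r}A^{-3j},\qquad M_j=(1-\epsilon)\,T\sigma_{n,f_0}(g_j)/\rho,$$

$$E_j=\{g_j/A\le\hat h_n\le Ag_j\}\cup\{M_j/\sqrt A\le S_n-\bar\theta_{n,f_0}\le\sqrt A\,M_j\}.$$

Since $g_j/g_{j+1}=A^3$ and $M_{j+1}/M_j=A^{3d/2}$, a sample lies in at most two of the $E_j$. Choose $j=j(n)$ with $P_{f_0}[E_j]\le2/N$, and write $g=g_j$ and $M=M_j$. From $n\le g^{-1/r}\le n\sqrt{\ell(n^r)}$ and $\ell(n^r)\le n^\rho$ we obtain

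$$c\sqrt{\lambda_n}\le Mg^{-\alpha}\le C\sqrt{\lambda_n\ell(n^r)},\qquad M\to0,\qquad nM\to\infty.\tag{3}$$

### 4.2 A random perturbation

**Lemma 3.** *There are $L>0$ and a smooth random function $\xi$, supported in $(0,L)^d$, with the following properties. The functions $\xi$ and $-\xi$ have the same law. The function $\xi$ and each of its derivatives have nonrandom bounds. With $\Gamma(x,y)=E[\xi(x)\xi(y)]$,*

$$E\|\xi\|_2^2=L^d,\qquad E\int p\,d\nu_\xi\le(1+\epsilon)(1-\rho)L^d,\qquad\iint\Gamma^2\le\frac{(1+\epsilon)\rho^2L^d}{\|\Psi\|_2^2}.$$

*Proof.* See Appendix A.2. □

Let $\xi_k$ be independent copies of $\xi$, indexed by the $k\in\mathbb Z^d$ with $|k|\le g^{-2}$. Put $a=\sqrt{M/\theta_0}$ and

$$u(x)=a\sum_k\xi_k(x/g-Lk),\qquad\phi=f_0u,\qquad Z=1+\int\phi,\qquad f=\frac{f_0+\phi}Z.$$

The $k$th summand is supported in the cube $Q_k=gL(k+[0,1)^d)$. For a constant $C_0$ we have $|u|\le C_0a$ and $|Z-1|\le C_0a$. Hence $f$ is a Schwartz density for large $n$.

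**Lemma 4.** *$\|f-f_0\|_\ell\to0$ uniformly over realizations of $u$. Moreover, in probability under the law of $u$,*

$$\|f-f_0\|_2^2=(1+o_p(1))M,\qquad\inf_{h\ge Ag}b_f(h)\ge(1-o_p(1))M,\qquad R^*_{n,f}\le\frac{(1+o_p(1))M^2}{(1-\epsilon)^2\Pi_n}.$$

*Proof.* The bounds on the derivatives of $\xi$ give

$$\int|\omega|^{2i}d\nu_\phi\le C_iMg^{-2i},\qquad i=0,1,2,\dots\tag{4}$$

Thus $b_\phi(h)\le CM\min\{1,(h/g)^\alpha\}$. By the two monotonicity conditions on $\ell$ and by (3),

$$\sup_{h\le1}\frac{b_\phi(h)}{h^\alpha\ell(1/h)}\le\frac{CM}{g^\alpha\ell(1/g)}\le C\sqrt{\lambda_n/\ell(n^r)}\to0.$$

Since $a\to0$ and $f-f_0=\{\phi-(Z-1)f_0\}/Z$, the first claim follows.

Next, let $\beta_k$ be iid, uniformly bounded random functions supported in $[0,L]^d$. Then

$$\int f_0^2(x)\sum_k\beta_k(x/g-Lk)\,dx\xrightarrow{p}\theta_0L^{-d}E\int\beta_0,$$

because the mean converges as a Riemann sum and the variance is $O(g^d)$. Apply this to $\beta_k=\xi_k^2$ and to $\beta_k=\xi_k\,p(-i\partial)\xi_k$. In $\int p\,d\nu_\phi=\int\phi\,p(-i\partial)\phi$, the terms in which a derivative falls on $f_0$ are $O(Mg^{1-\alpha})$. Therefore

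$$\|\phi\|_2^2=(1+o_p(1))M,\qquad\int p\,d\nu_\phi\le(1+\epsilon+o_p(1))(1-\rho)Mg^{-\alpha}.\tag{5}$$

The summands of $u$ are independent and centred, so for every $\omega$,

$$E|\tilde\phi(\omega)|^2\le Ca^2\sum_k\Big(\int_{Q_k}f_0\Big)^2\le CMg^d.$$

Taking $\omega=0$ gives $Z-1=o_p(\sqrt M)$, and with (5) the claim about $\|f-f_0\|_2^2$.

Let $W=\{|\omega|>1/(\sqrt Ag)\}$. The last display gives $E\nu_\phi(W^c)\le CMA^{-d/2}$. Also $\nu_{f_0}(W)=o(1/n)=o(M)$, because $f_0$ is a Schwartz function. Thus $\nu_f(W)=(1+o_p(1))M$. If $h\ge Ag$ and $\omega\in W$, then $|h\omega|\ge\sqrt A$, so $\tilde K(h\omega)\to0$ uniformly. This proves the claim about $b_f$.

Finally, let $y$ attain

$$\min_{y>0}\{(1-\rho)^2y^{2\alpha}+\rho^2T^{-2}y^{-d}\}=1/\Pi(T).\tag{6}$$

Then $y\to0$. For each $t>0$ we have $1-\tilde K\le(1+t)p+C_t|\omega|^{\alpha+2}$. By (4) and (5),

$$b_\phi(yg)\le(1+\epsilon+o_p(1))(1-\rho)y^\alpha M.$$

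By (3), $b_{f_0}(yg)\le Cy^\alpha g^\alpha=o(y^\alpha M)$, so $b_f(yg)$ obeys the same bound. Also

$$\sigma_{n,f}(yg)=(1+o(1))\frac{\rho My^{-d/2}}{(1-\epsilon)T}.$$

Evaluating $R_{n,f}$ at $yg$, and using (6) and $1+\epsilon\le(1-\epsilon)^{-1}$, gives the last claim. □

### 4.3 The scale cannot be located

Let $\bar P$ be the law under which $u$ is drawn first and $X_1,\dots,X_n$ are then drawn from $f$.

**Lemma 5.** *$\bar P[E_j]\to0$.*

*Proof.* Put $\mu=n/(1-C_0a)$. Under $\mathbb P_0$, draw a Poisson($\mu$) number of observations from $f_0$. Under $\mathbb P_1$, draw $u$ and then a Poisson($\mu Z$) number of observations from $f$. Let $E'$ be the event that there are at least $n$ observations and the first $n$ lie in $E_j$. Since $\mu Z\ge n$,

$$\mathbb P_0[E']\le2/N,\qquad\mathbb P_1[E']\ge\bar P[E_j]/2.$$

The likelihood ratio of the observations is $\Lambda=\prod_k\Lambda_k$, where

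$$\Lambda_k=E_u\Big[\exp\Big(-\mu\int_{Q_k}f_0u\Big)\prod_{X_i\in Q_k}(1+u(X_i))\Big].$$

Under $\mathbb P_0$ the $\Lambda_k$ are independent with mean one. Put $z_k=\mu a^2\int_{Q_k}f_0$. Since $n^2M^2g^d=O(\lambda_n)$, we have $\max_kz_k\le CnMg^d\to0$ and $\sum_kz_k^2=O(\lambda_n)$.

Let $u_1,\dots,u_4$ be independent copies of $u$. For $q=2,3,4$, the exponential formula for Poisson processes gives

$$\mathbb E_0\Lambda_k^q=E\exp\Big(\sum_{I\subset\{1,\dots,q\},\,|I|\ge2}Y_I\Big),\qquad Y_I=\mu\int_{Q_k}f_0\prod_{i\in I}u_i.$$

By symmetry of the $u_i$, the $Y_I$ are centred and uncorrelated. Also $|Y_I|\le Cz_ka^{|I|-2}$. With $\chi_k=\frac12EY_{\{1,2\}}^2=O(z_k^2)$, it follows that

$$\mathbb E_0\Lambda_k^q=1+\binom q2\chi_k+o(z_k^2)$$

uniformly in $k$. Hence

$$\mathbb E_0(\Lambda_k-1)^2=\chi_k+o(z_k^2),\qquad\mathbb E_0(\Lambda_k-1)^4=(6-12+6)\chi_k+o(z_k^2)=o(z_k^2).$$

The Cauchy–Schwarz inequality then gives $\mathbb E_0|\Lambda_k-1|^3=o(z_k^2)$. For $x\ge-1$,

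$$(1+x)^{1+\epsilon}\le1+(1+\epsilon)x+\tfrac12\epsilon(1+\epsilon)x^2+C|x|^3.$$

Therefore

$$\log\mathbb E_0\Lambda^{1+\epsilon}\le\tfrac12\epsilon(1+\epsilon)\sum_k\chi_k+o(\lambda_n).$$

By a Riemann sum, Lemma 3 and the definition of $M$,

$$\begin{aligned}\sum_k\chi_k&\le\tfrac12\mu^2a^4g^{2d}\iint\Gamma^2\,\sum_k\sup_{Q_k}f_0^2\\&\le(1+\epsilon+o(1))\frac{n^2M^2g^d\rho^2}{2\theta_0\|\Psi\|_2^2}=2(1+\epsilon+o(1))(1-\epsilon)^2\lambda_n.\end{aligned}$$

This is eventually below $2(1-\epsilon)\lambda_n$. Hölder's inequality and $\log N\sim\lambda_n$ now give

$$\mathbb P_1[E']^{1+\epsilon}\le\mathbb E_0[\Lambda^{1+\epsilon}]\,(2/N)^\epsilon\le\exp\{-\epsilon^3\lambda_n+o(\lambda_n)\}\to0.\qquad\square$$

*Proof of Proposition 1.* Write $v=f-f_0$. Then

$$\bar\theta_{n,f}-\bar\theta_{n,f_0}=\|v\|_2^2+\frac2n\sum_{i=1}^n\Big\{v(X_i)-\int vf\Big\}.$$

Under $\bar P$ this equals $(1+o_p(1))M+O_p(\sqrt{M/n})=(1+o_p(1))M$. Outside $E_j$ we therefore have $|S_n-\bar\theta_{n,f}|\ge(1-o_p(1))M$.

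Outside $E_j$ there are two possibilities for the bandwidth. If $\hat h_n>Ag$, Lemma 4 gives $R_{n,f}(\hat h_n)\ge(1-o_p(1))M^2$. If $\hat h_n<g/A$, then $R_{n,f}(\hat h_n)\ge A^d\sigma_{n,f}^2(g)\ge M^2$ for large $n$.

Since $(1-\epsilon)^2>1-3\epsilon$, Lemmas 4 and 5 give $\bar P[V_n(f,\epsilon)]\to1$. Take for $f_n$ a realization of $f$ at which the conditional probability of this event is at least its average. □

## 5 Proof of Theorem 2

Hoeffding's decomposition reads

$$\hat\theta_n^\Psi(g)-\bar\theta_n=-D(g)+U_1(g)+U_2(g).$$

Here $U_1(g)$ is twice the centred sample mean of $\Psi_g*f-f$, and $U_2(g)$ is a degenerate $U$-statistic. Put $s_m^2(g)=E\hat s_m^2(g)$. Then

$$EU_1(g)^2\le CD(g)/n,\qquad EU_2(g)^2\le s_n^2(g)\le(m/n)^2s_m^2(g).\tag{7}$$

The density of $X_1-X_2$ is continuous and takes its maximum value $\theta$ at zero. Hence $s_m(g)/(\kappa\sigma_m(g))\to1$ uniformly on $\mathcal G$.

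Two facts will be used repeatedly. A sum of a nonzero power of $g$ over any subset of $\mathcal G$ is at most $C/\eta$ times its largest term. Every power of $1/\eta$ is of smaller order than every positive power of $\lambda_n$.

**Lemma 6.** *With probability tending to one, for all $g\in\mathcal G$,*

$$|U_1(g)|\le\eta\{D(g)+s_n(g)\},\qquad|\hat s_m(g)/s_m(g)-1|\le\eta,\qquad U_2(g)\le(1+\eta)\sqrt{2\lambda_n}\,s_n(g).$$

*Proof.* See Appendix A.3. □

**Part (i).** We first show that the grid contains a near-minimizer. Since $J_m^*\to0$, the function $J_m$ has a minimizer $g_m$ for large $n$, with $g_m\to0$ and $m^{2/d}g_m\to\infty$. Since $f\in\mathcal F_\ell$,

$$\kappa\sigma_m(g_m)\le J_m(m^{-r})\le Cm^{-\rho}\ell(n),$$

so that $g_m\ge cm^{-r}\ell(n)^{-2/d}$. For $g\le1$,

$$D(g)-D(g/2)\ge(1-2^{-\alpha})g^\alpha\int_{p\le1}p\,d\nu_f.$$

Comparing $J_m(g_m)$ with $J_m(g_m/2)$ therefore gives $g_m\le Cm^{-r}$. Thus some $g'\in\mathcal G$ is within a factor $e^\eta$ of $g_m$, and $J_m(g')\le e^{C\eta}J_m^*$.

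By (7), $U_2(g')=o_p(J_m^*)$. Compare the objective in (2) at $\hat g$ and at $g'$. Lemma 6 yields

$$(1-2\eta)\{D(\hat g)+s_m(\hat g)\}-U_2(\hat g)\le(1+o_p(1))J_m^*.\tag{8}$$

Since $m\le\bar m_n$, the lemma also gives, for large $n$,

$$U_2(\hat g)\le\frac{1+\eta}{1+5\eta}s_m(\hat g)\le(1-3\eta)s_m(\hat g).$$

By (8), with probability tending to one $\hat g$ lies in the nonrandom set $\mathcal G_1=\{g\in\mathcal G:\eta s_m(g)\le2J_m^*\}$. By (7),

$$\sum_{g\in\mathcal G_1}EU_2(g)^2\le C\eta^{-3}(m/n)^2(J_m^*)^2=o\big((J_m^*)^2\big).$$

Hence $U_2(\hat g)=o_p(J_m^*)$, and (8) proves (i).

**Part (ii).** The bound on $\Delta_n(\hat h)$ and the second inequality follow from (i) and Lemmas 1 and 2. For the realized error, put $e(h)=\hat\theta_n(h)-\bar\theta_n+b(h)$. As in (7), $Ee(h)^2\le C\{b(h)/n+\sigma_n^2(h)\}$.

With probability tending to one, $\hat g$ lies in $\mathcal G_2=\{g\in\mathcal G:J_m(g)\le2J_m^*\}$. Lemma 2 gives

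$$\sum_{g\in\mathcal G_2}Ee(\zeta g)^2\le C|\mathcal G|J_m^*/n+C\eta^{-1}(m/n)^{2\rho}(J_m^*)^2=o\big((J_m^*)^2\big),$$

because $|\mathcal G|=O(\log^2n)$ and $J_m^*\ge cm^{-\rho}\ge cn^{-\rho}$. Therefore

$$|\hat\theta_n(\hat h)-\bar\theta_n|\le k_0D(\hat g)+o_p(J_m^*)\le(k_0+o_p(1))J_m^*.$$

**Part (iii).** Put $\tau=\sqrt{2\theta}\|K\|_2$. Locally uniformly in $y>0$,

$$m^\rho J_m(ym^{-r})\to By^\alpha+\kappa\tau y^{-d/2}.$$

The left side is at least $c\min(m^\rho,y^\alpha)+\kappa\tau y^{-d/2}$. By (i), $m^r\hat g$ therefore converges in probability to the unique minimizer of the limit, which is $\{d\kappa\tau/(2\alpha B)\}^r$. Multiplication by $\zeta$ gives $\hat h/h_{n,opt}\xrightarrow{p}1$. Since $b(h)\sim Bh^\alpha$, Lemma 1 gives $\Delta_n(\hat h)/\Delta_n^*\xrightarrow{p}1$. □

## 6 Conclusion

For the average density and kernels satisfying Assumption 1, the bias condition behind the plug-in and bootstrap selectors cannot be relaxed by any unbounded factor. Over all bounded densities, and for kernels with a nonnegative Fourier transform, the unavoidable loss in probability is asymptotic to

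$$\rho^{-\rho}(1-\rho)^{\rho-1}(2\kappa^2\log\log n)^\rho.$$

Choosing a bandwidth at sample size $m\sim n/\sqrt{2\log\log n}$ and rescaling it attains this loss. The quantities involved vary very slowly, and no claim is made about small samples. The upper bound relies on the bias having a known sign. It is not asserted for average derivatives or conditional covariances, whose biases can change sign.

## A Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

Put $e=f-K_h*f$. Hoeffding's decomposition gives

$$Var[\hat\theta_n(h)]=\frac4nVar[(f-e)(X_1)]+\binom n2^{-1}\{E K_h(X_1-X_2)^2+O(1)\}.$$

The density of $X_1-X_2$ is bounded, continuous and equal to $\theta$ at zero. Hence $h^dEK_h(X_1-X_2)^2\to\theta\|K\|_2^2$ as $h\to0$. Also

$$Var[(f-e)(X_1)]-Var[f(X_1)]=Var[e(X_1)]-2\int f^2e+2\theta b(h).\tag{9}$$

By Plancherel's theorem, $Var[e(X_1)]\le Cb(h)$ and $|\int f^2e|\le\sqrt{b_{f^2}(h)b(h)}$.

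To bound $b_{f^2}$, let $v=f*\psi_h$, where $\tilde\psi$ is smooth, real, even, compactly supported and equal to one near zero. Then $\|v\|_\infty\le C$ and

$$\|f-v\|_2^2+h^\alpha\|\nabla^{\alpha/2}v\|_2^2\le Cb(h).$$

Moser's inequality states that $\|\nabla^k(v^2)\|_2\le C_k\|v\|_\infty\|\nabla^kv\|_2$ for $v\in H^k\cap L^\infty$ (Taylor, 2011, Chapter 13, §3). It follows that

$$\sqrt{b_{f^2}(h)}\le C\|f^2-v^2\|_2+Ch^{\alpha/2}\|\nabla^{\alpha/2}(v^2)\|_2\le C\sqrt{b(h)}.$$

Thus (9) is $O(b(h))$. Moreover $b(h)/n\le Ch^{d/2}R_n(h)$. Consequently $\limsup_n\sup_{h\le h_0}|\Delta_n(h)/R_n(h)-1|$ tends to zero as $h_0\to0$. For $h\ge h_0$, $b(h)$ is bounded away from zero, and $\Delta_n(h)-R_n(h)=O(1/n)$ uniformly. □

### A.2 Proof of Lemma 3

The volume of $\{p\le y\}$ is proportional to $y^{d/\alpha}$. Integration gives $\int(1-p)_+^2=\rho\int(1-p)_+$, that is, $\|\Psi\|_2^2=\rho\Psi(0)$. Let $\Omega$ have density proportional to $(1-p)_+$. Then $\Omega$ is bounded and symmetric, and

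$$Ep(\Omega)=1-\rho,\qquad E\cos(\Omega\cdot z)=\Psi(z)/\Psi(0).$$

Choose a smooth $w$ supported in $(0,1)^d$ with $\int w^2=1$ and $\int w^4\le1+\epsilon$. Let $\vartheta$ be uniform on $[0,2\pi]$ and independent of $\Omega$, and put

$$\xi(x)=\sqrt2\,w(x/L)\cos(\Omega\cdot x+\vartheta).$$

Symmetry, boundedness and the first identity are immediate. Averaging over $\vartheta$ gives

$$L^{-d}E\int p\,d\nu_\xi=\int Ep(\Omega+z/L)\,\nu_w(dz),$$

which tends to $1-\rho$ as $L\to\infty$. This gives the second property for large $L$. Finally, $\Gamma(x,y)=w(x/L)w(y/L)\Psi(x-y)/\Psi(0)$. By the Cauchy–Schwarz inequality,

$$\iint\Gamma^2\le L^d\,\frac{\|\Psi\|_2^2}{\Psi(0)^2}\int w^4\le\frac{(1+\epsilon)\rho^2L^d}{\|\Psi\|_2^2}.\qquad\square$$

### A.3 Proof of Lemma 6

Put $\varepsilon_g=g^d+n^{-1}+n^{-2}g^{-d}$. On $\mathcal G$ we have $g\le n^{-\delta r}/\eta$ and $n^2g^d\ge(n/m)^2\ge2\lambda_n$. Also $|\mathcal G|\le Ce^{\lambda_n}/\eta=O(\log^2n)$. Summing the geometric series gives

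$$\eta^{-2}\sum_{g\in\mathcal G}\varepsilon_g^{1/5}\to0.\tag{10}$$

By (7) and Chebyshev's inequality, the first bound fails at $g$ with probability at most $C/(\eta^2ns_n(g))\le C\eta^{-2}g^{d/2}$.

Next, $|\Psi_g|\le Cg^{-d}$ and $E[\Psi_g(X_1-X_2)^2\mid X_1]\le Cg^{-d}$. The variance of $\hat s_m^2(g)/s_m^2(g)$ is therefore at most $C\varepsilon_g$, and the second bound fails with probability at most $C\eta^{-2}\varepsilon_g$. By (10), both sets of probabilities have sums tending to zero.

For the third bound we use the inequality of Heyde and Brown (1970). Let $Y_i$ be martingale differences, let $V$ be the sum of their conditional variances, and put $s^2=EV$. With $\Phi$ the standard normal distribution function and $C$ an absolute constant,

$$\sup_x\Big|P\Big[\sum_iY_i\le xs\Big]-\Phi(x)\Big|\le C\Big\{s^{-4}\Big(\sum_iEY_i^4+Var[V]\Big)\Big\}^{1/5}.$$

The moments are computed as in Hall (1984). Let $H$ be the kernel of $U_2(g)$, and put $Y_i=\sum_{j<i}H(X_i,X_j)$ and $G(x,y)=E[H(X_1,x)H(X_1,y)]$. The preceding bounds on $\Psi_g$, together with $E(\Psi_g*f)(X_1)^2\le\|f\|_\infty\theta$, give

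$$EH^2\asymp g^{-d},\qquad EH^4\le Cg^{-3d},\qquad G(x,x)\le Cg^{-d}.$$

Since $0\le\tilde\Psi\le1$, the operator on $L^2(f)$ with kernel $\Psi_g(x-y)$ has norm at most $\|f\|_\infty$. So does its compression to centred functions, whose kernel is $H$. Therefore $EG(X_1,X_2)^2\le\|f\|_\infty^2EH^2\le Cg^{-d}$. Now

$$V=\sum_j(n-j)G(X_j,X_j)+2\sum_{j<k}(n-k)G(X_j,X_k),$$

and $G$ is degenerate. It follows that

$$s^2\asymp n^2g^{-d},\qquad Var[V]\le C(n^3g^{-2d}+n^4g^{-d}),\qquad\sum_iEY_i^4\le C(n^2g^{-3d}+n^3g^{-2d}).$$

The error of the normal approximation is thus at most $C\varepsilon_g^{1/5}$. Since $EU_2(g)^2\le s_n^2(g)$, the third bound fails somewhere on $\mathcal G$ with probability at most

$$|\mathcal G|e^{-(1+\eta)^2\lambda_n}+C\sum_{g\in\mathcal G}\varepsilon_g^{1/5}\le C\eta^{-1}e^{-2\eta\lambda_n}+o(1)\to0.\qquad\square$$
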